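# Hiding Crowd Sensors from an Adversary Who Sees Only the Estimates: A Quantile Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with nondegenerate Gaussian noises is measured, at each step, by a sensor drawn independently from a finite pool. The identities of the sensors must be hidden from an adversary who sees the published estimates but not the state. The least mean-square error at mutual-information rate $\epsilon$ is determined over all causal estimators, which may be nonlinear, randomized, and equipped with private memory. Whenever the Kalman filter has finite mean error, this least error equals the $(1-\epsilon)$-quantile of the trace of the stationary Kalman error covariance, up to a model-dependent factor that does not depend on $\epsilon$. For systems without stable modes, the price of vanishing leakage is found exactly. If such a system is observable from a least informative sensor, the price is the error of that sensor alone, however rarely it is drawn.

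## I. Introduction

An estimate built from crowd sensors carries traces of the devices that contributed to it. Farokhi [1] measured these traces by the mutual information between the sensor identities and the estimates, conditioned on the true state. That paper bounds the leakage of a Luenberger observer with added Gaussian noise, and approaches small leakage by letting the noise grow. The conditioning models an omnipotent adversary and is offered as a safe bound for realistic ones. However, people usually consult a published estimate because they do not know the state. We therefore ask how much accuracy must be given up against an adversary who sees only the estimates.

Most work on private estimation protects signals or states, using differential privacy [2], mutual information [3], or pointwise maximal leakage [4]. In [5], the mode of a deterministic switched system is disguised over a window in which it is constant. In static problems, the best estimate that is independent of a sensitive attribute is given by a Wasserstein barycenter [6], [7], which averages over the values of the attribute. Causal barycenters are studied in [8]. Separately, the random Kalman covariance has been analyzed through its stationary law [9], its outage probability and tail [10], [11], and its mean [12], [13]. We know of no earlier converse bound for the question above, nor of a link between these covariance statistics and the privacy of the sensors.

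In this paper, we show that privacy replaces the mean of the Kalman error by its quantile, up to a constant factor. We assume only nondegenerate noises, independent and identically distributed (i.i.d.) sensor selection, and finite error in the absence of privacy. The result covers any mixture of stable, marginal, and unstable modes. It also identifies the pools for which zero leakage is compatible with finite error. When there are no stable modes, we compute the optimal error at vanishing leakage exactly. Unlike a barycenter, it does not depend on the selection probabilities.

Section II states the problem, Section III gives the results, Section IV works through examples, and Section V concludes. The proofs are in the appendices.

### A. Notation

We write $x_{j:k}=(x_j,\dots,x_k)$, $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $X\oplus Y$ for a block-diagonal matrix. The letters $K$ and $c$ denote large and small positive constants that depend only on the model and may change between occurrences. Numbered constants stay fixed within a proof. We write $f\asymp g$ if $cg\le f\le Kg$.

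## II. Problem Formulation

Following [1], consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k=C_{s_k}x_k+v_{s_k,k},\qquad k\ge0,$$
where $x_k\in\mathbb R^n$ and $s_k$ belongs to a finite set $\mathcal S$.

**Assumption 1.** The vectors $x_0$, $w_k$, and $v_{i,k}$ are independent, zero-mean, and Gaussian, with covariances $X_0\succeq0$, $W\succ0$, and $V_i\succ0$.

**Assumption 2.** The identities $s_k$ are i.i.d. and independent of these vectors, with $p(i)=\mathbb P\{s_k=i\}>0$.

An *estimator* publishes $\hat x_k$, a measurable function of $s_{0:k-1}$, $y_{0:k-1}$, and an independent private seed. With $e_k=x_k-\hat x_k$ and a weight $\Omega\succ0$, its error and leakage are
$$\mathfrak P=\limsup_{T\to\infty}\frac1{T+1}\sum_{k=0}^T\mathbb E\{e_k^\top\Omega e_k\},\qquad \mathfrak J=\limsup_{T\to\infty}\frac{I(s_{0:T};\hat x_{0:T})}{T+1}.$$
The leakage $\mathfrak I$ of [1] also conditions on $x_{0:T}$. Since $s$ and $x$ are independent, $\mathfrak J\le\mathfrak I$.

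**Definition 1 (Price of Privacy).** Let $\mathfrak P^*(\epsilon)$ be the infimum of $\mathfrak P$ over all estimators with $\mathfrak J\le\epsilon$.

The covariance of the Kalman predictor obeys $P_0=X_0$ and $P_{k+1}=R_{s_k}(P_k)$, where
$$F(P)=APA^\top+W,\qquad R_i(P)=F(P)-APC_i^\top(C_iPC_i^\top+V_i)^{-1}C_iPA^\top .$$
For a *word* $\omega=(i_0,\dots,i_{h-1})$ of sensors, put $P(\omega)=R_{i_{h-1}}\circ\dots\circ R_{i_0}(0)$. Extend $s$ to negative times by independent draws. Then $P(s_{k-j:k-1})$ increases with $j$, and its limit $P_k^*$ is the stationary Kalman covariance.

**Assumption 3.** $\mathbb E\operatorname{Tr}P_0^*<\infty$.

Without this assumption, every estimator has infinite error, because $P_k\succeq P(s_{0:k-1})$. Criteria for it can be found in [12], [13]. Define the tail and the quantile by
$$\tau(D)=\mathbb P\{\operatorname{Tr}P_0^*>D\},\qquad q(\epsilon)=\inf\{D:\tau(D)\le\epsilon\}.$$

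## III. Results

Assumptions 1–3 are in force throughout. We begin with the order of the optimal trade-off.

**Proposition 1.** There is a constant $K$, depending only on the model and $\Omega$, such that
$$q(\epsilon)/K\le\mathfrak P^*(\epsilon)\le Kq(\epsilon)\qquad\text{for all }\epsilon\in[0,1).$$
At $\epsilon=0$, both quantities may be infinite.

*Proof.* See Appendices B and C. ∎

The estimator behind the upper bound runs a Kalman filter privately and releases its information at a constant rate. The published innovations then have the same law under every sensor sequence. After a start-up phase, leakage arises only when a run of poor sensors exhausts the information held in reserve. The lower bound shows that no nonlinear or randomized scheme improves on this by more than a constant factor.

To see how the quantile grows, let $\mathcal E$ be the invariant subspace of $A$ associated with the eigenvalues of modulus at least one. Call $b\in\mathcal E$ *blind* if, for every $k\ge0$, some sensor $i$ has $C_iA^kb=0$. The absence of nonzero blind vectors is pathwise observability [14] on $\mathcal E$.

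**Corollary 1.** Exactly one of the following cases holds.

1. No nonzero vector is blind. Then some estimator has finite error and an output independent of $s$.
2. Nonzero blind vectors exist, and the fastest growth of $|A^kb|$ among them is of order $k^{r-1}$. Then $\mathfrak P^*(\epsilon)\asymp(\ln(1/\epsilon))^{2r-1}$ as $\epsilon\downarrow0$.
3. Some blind vector has an exponentially growing orbit. Then, as $\epsilon\downarrow0$, we have $\mathfrak P^*(\epsilon)=o(1/\epsilon)$ and $\mathfrak P^*(\epsilon)\ge c\epsilon^{-\gamma}$ for some $\gamma>0$.

*Proof.* See Appendix E. ∎

In the first case, Proposition 1 says only that the price is bounded. The next result gives its exact limit for systems without stable modes.

**Proposition 2.** Assume that $A$ has no eigenvalue in the open unit disk. Then
$$\lim_{\epsilon\downarrow0}\mathfrak P^*(\epsilon)=\mathfrak P^*(0)=\min\big\{\operatorname{Tr}(\Omega\Pi):\ P(\omega)\preceq\Pi\preceq F(\Pi)\text{ for all words }\omega\big\},\tag{1}$$
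where $\min\emptyset=\infty$. A finite value is approached by estimators whose outputs are independent of $s$.

*Proof.* See Appendix D. ∎

The probabilities $p(i)$ do not appear in (1). The program has infinitely many constraints, but it has an explicit solution when one sensor is the least informative.

**Corollary 2.** In the setting of Proposition 2, assume that $(A,C_1)$ is observable and that $C_1^\top V_1^{-1}C_1\preceq C_i^\top V_i^{-1}C_i$ for all $i$. Then (1) equals $\operatorname{Tr}(\Omega\bar P)$, where $\bar P$ is the steady-state Kalman covariance of sensor 1 alone. The same value is obtained with $\mathfrak I$ in place of $\mathfrak J$.

*Proof.* See Appendix E. ∎

For these systems, at vanishing leakage, the omnipotent adversary of [1] costs no more than one who sees only the estimates.

## IV. Numerical Illustration

First take a scalar random walk with the noise levels used in [1]. That is, $A=C_1=C_2=\Omega=1$, $W=10^{-4}$, $V_1=10^{-1}$, and $V_2=10^{-2}$. Corollary 2 gives
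$$\mathfrak P^*(0)=\tfrac12\big(W+\sqrt{W^2+4WV_1}\big)\approx3.21\times10^{-3}.$$
Under uniform selection, concavity bounds the Kalman error by the fixed point of $(R_1+R_2)/2$, which is below $1.44\times10^{-3}$. Zero leakage therefore more than doubles the error. The private error stays the same if sensor 1 is drawn only once in a million steps.

Next take $A=a$, $C_1=1$, $C_2=0$, and $p(2)=\beta$, with $\beta a^2<1$. After a run of exactly $j$ reports from sensor 2, we have $P_k^*\asymp\sum_{i\le j}a^{2i}$. The run length is geometric, so Proposition 1 gives
$$\mathfrak P^*(\epsilon)\asymp\begin{cases}\ln(1/\epsilon),&|a|=1,\\ \epsilon^{-2\ln|a|/\ln(1/\beta)},&|a|>1,\end{cases}\qquad\text{as }\epsilon\downarrow0.$$
For $0<|a|<1$, this example shows that the spectral assumption in Proposition 2 is needed. The minimum in (1) is then the open-loop variance $W/(1-a^2)$. However, the normalized Kalman innovations are i.i.d. standard Gaussian under every sensor sequence. Publishing a suitable small multiple of the latest one leaks nothing and has a smaller error.

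Finally, let $A$ rotate the plane by $60^\circ$, with $C_1=[1\ \ 0]$ and $C_2=[0\ \ 1]$. Any two consecutive measurements make the state observable. Corollary 1 gives zero leakage with finite error, although the sensors measure no common direction.

## V. Conclusions and Future Work

When the adversary sees only the estimates, the price of hiding the sensors is a quantile of the Kalman error, up to a model-dependent factor. Without stable modes, its limit at zero leakage is given by (1). The exact value in the presence of stable modes remains open, as do the cases of singular process noise and correlated sensor selection.

## Appendix A: Auxiliary Results

A change of coordinates or of $\Omega$ alters $\mathfrak P$ and $q$ by bounded factors. Except when proving Proposition 2 and Corollary 2, we therefore take $\Omega=I$ and $A=A_{\rm s}\oplus A_{\rm c}\oplus A_{\rm u}$. The eigenvalues of these blocks lie inside, on, and outside the unit circle, respectively. Superscripts denote the corresponding blocks of vectors and covariances. Absent blocks are ignored.

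The formula $R_i(P)=W+\min_L\{(A-LC_i)P(A-LC_i)^\top+LV_iL^\top\}$ shows that $R_i$ is monotone and that, for $t\ge0$,
$$W=R_i(0)\preceq R_i(P)\preceq F(P),\qquad R_i((1+t)P)\preceq(1+t)R_i(P)-tW.\tag{2}$$
Since $X_0\preceq KW\preceq KP_0^*$, it follows that $P_k\preceq KP_k^*$ for all $k\ge0$.

**Lemma 1.** Let $B$ be a square matrix of size $d\le n$ with no eigenvalue in the open unit disk. For all matrices $M$, vectors $\eta$, and integers $L,N\ge1$,
$$L\sum_{0\le j<N}|MB^j\eta|^2\le n4^n\sum_{0\le j<(nL+1)N}|MB^j\eta|^2 .$$

*Proof.* The Cayley–Hamilton theorem for $B^{-m}$ gives $I=\sum_{i=1}^d\alpha_iB^{im}$ with $|\alpha_i|\le\binom di$. Hence $|MB^j\eta|^2\le4^n\sum_i|MB^{j+im}\eta|^2$. Sum over $j<N$ and $m=N,2N,\dots,LN$. For each $i$, the indices $j+im$ are distinct. ∎

In particular, the smallest eigenvalue of the $({\rm c},{\rm u})$ block of $F^m(0)$ tends to infinity with $m$.

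Let $\mathcal B$ be the set of blind vectors. Let $\mathcal N$ be the span of $\{b^{\rm c}:b\in\mathcal B\}$, which is $A_{\rm c}$-invariant, and let $\Theta$ be the orthogonal projector onto it. Let $r$ be the size of the largest Jordan block of $A_{\rm c}$ on $\mathcal N$, with $r=0$ if $\mathcal N=\{0\}$. Put
$$G_N=\sum_{0\le j<N}A_{\rm c}^j\Theta(A_{\rm c}^j)^\top.$$
Then $\operatorname{Tr}G_N\le KN^{2r-1}$, and $G_N=0$ if $r=0$.

**Lemma 2.** There is a word $\omega_0$, of some length $\ell$, with the following properties. Let the *age* $a_k$ be the least $a\ge0$ such that $s_{k-a-\ell:k-a-1}=\omega_0$.

(a) If $a_k=0$, then $P_k^*\preceq KW$. The probability that $j$ consecutive letters do not contain $\omega_0$ is at most $Ke^{-c_0j}$.

(b) We have $(P_k^*)^{\rm c}\preceq K(I+G_{a_k+1})$. If $b^{\rm u}=0$ for all $b\in\mathcal B$, then $(P_k^*)^{\rm u}\preceq KI$.

(c) If $r\ge1$, then for each $N\ge1$ some word of length at most $KN$ has $\operatorname{Tr}P(\omega)^{\rm c}\ge cN^{2r-1}$. If some $b\in\mathcal B$ has $b^{\rm u}\ne0$, then for each $N\ge1$ some word of length at most $KN$ has $\operatorname{Tr}P(\omega)\ge ce^{cN}$.

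(d) For some $\alpha\in(0,1/2]$, we have $\tau(tD)\le Kt^{-2\alpha}\tau(D)$ whenever $t\ge1$ and $D\ge K$.

*Proof.* For a word $\omega=(i_0,\dots,i_{h-1})$, let
$$\mathcal U(\omega)=\{b\in\mathcal E:C_{i_k}A^kb=0\text{ for all }k<h\}.$$
Choose $\omega_0$ to minimize $\dim\mathcal U$, and let $h$ be its length. Suppose that $0\ne b\in\mathcal U(\omega_0)$. By minimality, $b$ survives every extension of $\omega_0$, so no sensor sees any point on the orbit of $b'=A^hb$. The process noise along $b'$ then gives $\operatorname{Tr}P_0^*\ge c\sum_j|A^jb'|^2$. This is infinite by Lemma 1, contradicting Assumption 3. Thus $\mathcal U(\omega_0)=\{0\}$.

The unions of $\mathcal U(\omega)$ over words of length $h$ form a decreasing chain of algebraic sets with intersection $\mathcal B$. Such a chain stabilizes. After extending $\omega_0$, we may assume that $\mathcal U(\omega)\subseteq\mathcal B$ for every word of length $\ell$.

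To bound $P_k^*$, condition on $s$ and start the system from zero at an arbitrarily early time. Consider a linear function of $(x^{\rm c}_{t-\ell},x^{\rm u}_{t-\ell})$ that vanishes on $\mathcal U(s_{t-\ell:t-1})$. It can be recovered from $y_{t-\ell:t-1}$ up to an error that is linear in $x^{\rm s}_{t-\ell}$ and the noises in that window, with coefficients from a finite set. Since $A_{\rm s}$ is stable, these errors and the process noises, stacked over any number of times $t$, have joint covariance at most $KI$. Together with the boundedness of the stable block, this proves the first claim in (a) and the second in (b). The probability bound in (a) follows by considering disjoint blocks of $\ell$ letters.

The same argument estimates $(I-\Theta)x_t^{\rm c}$ at every $t$, and estimates $x_t^{\rm c}$ at $t=k-a_k$. Propagate these estimates through
$$\Theta x^{\rm c}_{t+1}=A_{\rm c}\Theta x_t^{\rm c}+\Theta\big(A_{\rm c}(I-\Theta)x_t^{\rm c}+w_t^{\rm c}\big).$$
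The resulting error for $\Theta x_k^{\rm c}$ is $\sum_{j\le a_k}A_{\rm c}^j\Theta\zeta_j$, where the stacked $\zeta_j$ have covariance at most $KI$. This proves the rest of (b).

For (c), note that $\mathcal B$ is a finite union of subspaces and that $A\mathcal B\subseteq\mathcal B$. The chain $A^k\mathcal B$ stabilizes and $A$ is invertible on $\mathcal E$, so $A\mathcal B=\mathcal B$. Hence $A$ permutes the maximal subspaces of $\mathcal B$, and some power $A^M$ fixes them all. Each of them lies in $\bigcup_i\ker C_i$, and therefore in a single kernel.

Let $b$ belong to such a subspace $\mathcal V$. Choose a word of length $MN$ with $A^k\mathcal V\subseteq\ker C_{i_k}$. The noise entering the state at times $M,2M,\dots,MN$ has independent components along $b$, and these never affect a measurement. Thus
$$P(\omega)\succeq c\sum_{0\le j<N}A^{Mj}b\,(A^{Mj}b)^\top .$$
If $r\ge1$, some $b\in\mathcal B$ has $|A_{\rm c}^jb^{\rm c}|\ge c(1+j)^{r-1}$, because the vectors $b^{\rm c}$ span $\mathcal N$. If $b^{\rm u}\ne0$, then $|A^jb|$ grows exponentially. Both claims follow.

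For (d), (2) gives $\operatorname{Tr}P^*_{k+1}\le\Gamma\operatorname{Tr}P_k^*$ with $\Gamma=\|A\|^2+2$. If $\operatorname{Tr}P_j^*>\Gamma^jD$, then $\operatorname{Tr}P_i^*>D$ for $0\le i\le j$. For $D\ge K$, part (a) then excludes $\omega_0$ from $s_{0:j-1}$. These letters are independent of $P_0^*$, so $\tau(\Gamma^jD)\le Ke^{-c_0j}\tau(D)$. ∎

Let $\tau_{\rm c}$ and $\tau_{\rm u}$ be the tails of the traces of the corresponding blocks of $P_0^*$. If $r=0$, then $\tau_{\rm c}(K)=0$. If $r\ge1$, parts (a)–(c) give
$$\exp(-KD^{1/(2r-1)})\le\tau_{\rm c}(D)\le K\exp(-cD^{1/(2r-1)}),\qquad D\ge1.\tag{3}$$

The next lemma adapts the realization of posterior covariances in Gaussian signaling [15] to random sensors. In it, all vectors and matrices, and the map $F$, are restricted to the $({\rm c},{\rm u})$ block.

**Lemma 3.** Let $\Pi_k$ be functions of $s_{0:k-1}$ with $\Pi_0=P_0$ and
$$P_k\preceq\Pi_k\preceq F(\Pi_{k-1}),\qquad k\ge1.\tag{4}$$
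There is an estimator $z_k$, with $z_0=0$, that has the following properties given $s$. Its error covariance is $\Pi_k$. Its increments $\nu_k=z_k-Az_{k-1}$ are independent zero-mean Gaussian vectors with covariances $\Lambda_k=F(\Pi_{k-1})-\Pi_k$.

*Proof.* Condition on $s$, so that all variables below are jointly Gaussian. Suppose inductively that $x_{k-1}-z_{k-1}$ has covariance $\Pi_{k-1}$ and is independent of $z_{0:k-1}$. Let $m_k$ be the Kalman prediction, and put $\zeta=m_k-Az_{k-1}$. The residual $x_k-m_k$ is independent of the data and the seed. Hence $\zeta$ is independent of $z_{0:k-1}$ and has covariance $S=F(\Pi_{k-1})-P_k\succeq\Lambda_k$.

Let $\nu_k$ be $\Lambda_kS^\dagger\zeta$ plus fresh Gaussian noise of covariance $\Lambda_k-\Lambda_kS^\dagger\Lambda_k\succeq0$, where $S^\dagger$ is the pseudoinverse. Both the covariance of $\nu_k$ and its cross-covariance with $x_k-Az_{k-1}$ equal $\Lambda_k$. So $x_k-z_k$ is independent of $z_{0:k}$ and has covariance $\Pi_k$. ∎

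## Appendix B: Proof of the Lower Bound in Proposition 1

Fix an estimator with $\mathfrak J\le\epsilon$ whose long-run average of $\mathbb E|e_k|^2$ is at most $D$, where $D\ge1$. For a horizon $T$, put
$$Z=\hat x_{0:T},\qquad \iota_k=I(s_k;Z\mid s_{<k}).$$
Brackets $\langle\cdot\rangle$ denote a sum over time divided by $T+1$, omitting a fixed number of boundary terms where necessary. We suppress terms that vanish as $T\to\infty$. Thus $\langle\iota_k\rangle\le\epsilon$, and $\iota_k=0$ for $k<0$.

Let $f$ be a zero-mean function of $(s_k)_{k\in\mathcal I}$ with $|f|\le1$, and let $H$ be a function of $Z$. Pinsker's inequality gives $\mathbb E(\mathbb E\{f\mid Z\})^2\le2I(s_{\mathcal I};Z)$. Independence of the letters gives $I(s_{\mathcal I};Z)\le\sum_{k\in\mathcal I}\iota_k$. Therefore
$$|\mathbb E\{fH\}|^2\le2\,\mathbb E|H|^2\sum_{k\in\mathcal I}\iota_k .\tag{5}$$

The first step shows that, under small leakage, the *average* error must nearly dominate the Kalman covariance of any *single* word.

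**Lemma 4.** Restrict attention to the $\rm c$ block or the $({\rm c},{\rm u})$ block, and call its system matrix $B$. Put $\gamma_j=\max_{0\le i\le j}\|B^i\|$. Let $\omega$ be a word of length $h\ge1$ and probability $\pi$. Let $L\ge h$ be an integer with $\epsilon\le(L\gamma_{nL})^{-2}$. Then every limit point $\bar E$ of $(T+1)^{-1}\sum_{k=0}^T\mathbb E\{e_ke_k^\top\}$ satisfies
$$\bar E\succeq P(\omega)-Kh^2\gamma_h^4D\pi^{-1}L^{-1/4}I.$$

*Proof.* Fix a unit vector $\eta$, and put $\sigma^2=\eta^\top P(\omega)\eta\le Kh\gamma_h^2$. For $h\le k\le T-nL$, define
$$O_k=\{s_{k-h:k-1}=\omega\},\qquad f_k=1_{O_k}-\pi,$$
$$X_k=\eta^\top(x_k-B^h\hat x_{k-h}),\qquad U_k=\eta^\top(\hat x_k-B^h\hat x_{k-h}).$$
By causality, $X_k$ is independent of $O_k$. The variable $U_k$ is a function of $Z$, and $X_k-U_k=\eta^\top e_k$. Both $\langle\mathbb EX_k^2\rangle$ and $\langle\mathbb EU_k^2\rangle$ are at most $Kh\gamma_h^2D$.

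Let $M=L^{1/4}$. Let $\phi$ be the Huber function, equal to $t^2$ for $|t|\le M$ and to $2M|t|-M^2$ otherwise. Its Bregman divergence
$$\beta_k=\phi(X_k)-\phi(U_k)-\phi'(U_k)\eta^\top e_k$$
satisfies $0\le\beta_k\le(\eta^\top e_k)^2$. If $|X_k|\le M$, it equals $(X_k-\tilde U_k)^2$, where $\tilde U_k$ is $U_k$ clipped to $[-M,M]$. Hence
$$\beta_k\ge\min\{(X_k-\tilde U_k)^2,M\}-M1_{\{|X_k|>M\}}.$$
Given the seed and the data before time $k$, the variable $X_k-\tilde U_k$ is Gaussian. On $O_k$, its variance is at least $\sigma^2$. For a standard Gaussian $\chi$, it follows that
$$\mathbb E\{\beta_k\mid O_k\}\ge\mathbb E\min\{\sigma^2\chi^2,M\}-\frac{\mathbb EX_k^2}{M}\ge\sigma^2-\frac{3\sigma^4+\mathbb EX_k^2}{M}.\tag{6}$$

We now remove the conditioning. Put $g_k=\phi'(U_k)/(2M)\in[-1,1]$. Since $\mathbb E\{f_k\phi(X_k)\}=0$,
$$\pi\big(\mathbb E\{\beta_k\mid O_k\}-\mathbb E\beta_k\big)=-\mathbb E\{f_k\phi(U_k)\}-2M\eta^\top\mathbb E\{f_kg_ke_k\}.\tag{7}$$
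By (5) and $\phi(t)\le2M|t|$, the average of the first term has magnitude at most
$$KMh\gamma_h\sqrt{D\epsilon}\le KMh\sqrt D/L.$$

For the second term, define $\Delta_j=\langle\mathbb E\{f_kg_ke_{k+j}\}\rangle$ for $0\le j\le nL$. The noises $w_k,w_{k+1},\dots$ are independent of $f_kg_k$, so
$$\Delta_j-B^j\Delta_0=-\big\langle\mathbb E\{f_kg_k(\hat x_{k+j}-B^j\hat x_k)\}\big\rangle .$$
The vector in parentheses is a function of $Z$ with average second moment at most $KL\gamma_{nL}^2D$. Thus (5) gives
$$|\Delta_j-B^j\Delta_0|^2\le KL\gamma_{nL}^2Dh\epsilon\le KhD/L.\tag{8}$$

Next take vectors $b_j$ with $\sum_j|b_j|^2=1$, and set $f_kg_k=0$ outside the range of $k$. Substituting $t=k+j$ and applying the Cauchy–Schwarz inequality gives
$$\Big(\sum_jb_j^\top\Delta_j\Big)^2\le D\Big\langle\mathbb E\Big|\sum_jb_jf_{t-j}g_{t-j}\Big|^2\Big\rangle\le D\big(2h+2(nL+1)\sqrt{h\epsilon}\big).$$
Here the pairs with $|j-j'|<h$ contribute at most $2h$. For the other pairs, $f_{t-j}f_{t-j'}$ is a zero-mean function of $2h$ letters, so (5) applies. Consequently $\sum_j|\Delta_j|^2\le KhD$.

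Combining this with (8) and Lemma 1 yields
$$L|\Delta_0|^2\le K\sum_{j=0}^{nL}|B^j\Delta_0|^2\le KhD.$$
The average of (7) therefore has magnitude at most $KMh\sqrt{D/L}$. Together with (6), the bound $\beta_k\le(\eta^\top e_k)^2$, and $M=L^{1/4}$, this proves the lemma. ∎

For unstable modes, a sharper argument is available, because the adversary can check an estimate against later ones.

**Lemma 5.** $\tau_{\rm u}(KD)\le K\epsilon$.

*Proof.* Let $\tilde P_t=P(s_{t-a_t-1:t-1})$, which is the Riccati recursion restarted from $W$ at time $t-a_t$. By (2) and Lemma 2(a), $P_t^*\preceq K\tilde P_t$. Also $P_t\succeq\tilde P_t$ when $a_t<t$, an event whose probability tends to one. Define
$$O_t=1_{\{\operatorname{Tr}\tilde P_t^{\rm u}>K_2D\}},\qquad\pi=\mathbb EO_t,$$
with $K_2$ chosen below. It suffices to prove $\pi\le K\epsilon$.

For a fixed lag $j$,
$$A_{\rm u}^{-j}\hat x^{\rm u}_{t+j}-\hat x_t^{\rm u}=e_t^{\rm u}+\psi_t-A_{\rm u}^{-j}e^{\rm u}_{t+j},\qquad\psi_t=\sum_{i=0}^{j-1}A_{\rm u}^{-i-1}w^{\rm u}_{t+i}.$$
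Let $H_t$ indicate that the left side has norm at most $K_1\sqrt D$. This is a function of $Z$. Markov's inequality gives $\langle\mathbb EH_t\rangle\ge3/4$ for a large $K_1$ independent of $j$.

Given $\psi_t$, the seed, and the data before time $t$, the vector $e_t^{\rm u}+\psi_t$ is Gaussian with covariance $P_t^{\rm u}$. Choose $K_2$ so large that, whenever $\operatorname{Tr}P_t^{\rm u}>K_2D$, such a vector has norm at most $(K_1+1)\sqrt D$ with probability at most $1/4$. The event $|A_{\rm u}^{-j}e^{\rm u}_{t+j}|>\sqrt D$ has average probability at most $\|A_{\rm u}^{-j}\|^2$. Hence
$$\langle\mathbb E\{H_t(O_t-\pi)\}\rangle\le-\pi/2+\|A_{\rm u}^{-j}\|^2.\tag{9}$$

Now expand $O_t-\pi=\sum_{k<t}d_{k,t}$, where
$$d_{k,t}=\mathbb E\{O_t\mid s_{\le k}\}-\mathbb E\{O_t\mid s_{<k}\}.$$
If $s_{k+1:t-1}$ contains $\omega_0$, then $O_t$ does not depend on $s_{\le k}$. So $|d_{k,t}|\le Ke^{-c_0(t-k)}$. Since $\mathbb E|d_{k,t}|\le2\pi$, we get $\mathbb Ed_{k,t}^2\le K\pi e^{-c_0(t-k)}$.

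By Pinsker's inequality, $\mathbb E\{H_t\mid s_{\le k}\}-\mathbb E\{H_t\mid s_{<k}\}$ has second moment at most $\iota_k/2$. Therefore
$$|\mathbb E\{H_td_{k,t}\}|\le Ke^{-c_0(t-k)/2}\sqrt{\pi\iota_k}.$$
Summing over $k$ and averaging over $t$ bounds the magnitude of the left side of (9) by $K\sqrt{\pi\epsilon}$. Letting $j\to\infty$ gives $\pi\le K\epsilon$. ∎

We can now finish the proof. Suppose that $r\ge1$. In Lemma 2(c), take the least $N$ with $cN^{2r-1}\ge2D$, so that $N\le KD^{1/(2r-1)}$. The resulting word has $h\le KN$ and $\pi\ge e^{-KN}$.

For $B=A_{\rm c}$, we have $\gamma_j\le K(1+j)^n$. With $L=\lceil e^{K_3N}\rceil$ and $K_3$ large, the correction in Lemma 4 has trace at most $1/2$. Its conclusion would give $D\ge2D-1/2$, which is false. Its hypothesis must therefore fail, so
$$\epsilon>(L\gamma_{nL})^{-2}\ge\exp(-KD^{1/(2r-1)}).$$
By (3), $\tau_{\rm c}(KD)\le K\epsilon$. This also holds when $r=0$.

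The stable block of $P_0^*$ is bounded, so Lemma 5 now gives $\tau(KD)\le K\epsilon$. By Lemma 2(d), enlarging the constant on the left gives $\tau(KD)\le\epsilon$. Thus $q(\epsilon)\le KD$. Since $\mathfrak P\ge\operatorname{Tr}W$, we may take $D=\max\{1,\mathfrak P\}\le K\mathfrak P$. ∎

## Appendix C: Proof of the Upper Bound in Proposition 1

For every $D\ge K$, we construct an estimator with
$$\mathfrak P\le KD,\qquad\mathfrak J\le K\tau(D/K).\tag{10}$$
This suffices. If $q(\epsilon)$ is finite, then $\tau(q(\epsilon))\le\epsilon$ and $q(\epsilon)\ge\operatorname{Tr}W$. Lemma 2(d) then gives $\mathfrak J\le\epsilon$ when $D$ is a large constant multiple of $q(\epsilon)$.

Estimate the stable block by zero, at bounded cost. From now on, $A$, $W$, $F$, $P_k$, and $\hat x_k$ refer to the $({\rm c},{\rm u})$ block. Let $\mu$ be the smallest eigenvalue of $W$.

*Step 1: Target covariances.* If $r\ge1$, let $N=\lceil K_0D^{1/(2r-1)}\rceil$. By (3), we can fix $K_0\ge1$ so that $e^{-c_0N/4}\le\tau(D)$. Call time $k$ *regular* if $a_k<N$. If $r=0$, call every time regular and set $N=1$.

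Define $\Pi=\Pi^{\rm c}\oplus\Pi^{\rm u}$ by
$$\Pi^{\rm c}=\frac\mu4\Big(\sum_{0\le j<L}A_{\rm c}^j(A_{\rm c}^j)^\top+G_{LN}\Big),\qquad\Pi^{\rm u}=K_1D\sum_{j\ge1}A_{\rm u}^{-j}(A_{\rm u}^{-j})^\top .$$
By Lemmas 1 and 2(b), a large constant $L$ ensures $4P_k^{\rm c}\preceq\Pi^{\rm c}$ at regular times. Moreover $cI\preceq\Pi\preceq KDI$, and telescoping gives
$$A_{\rm c}\Pi^{\rm c}A_{\rm c}^\top-\Pi^{\rm c}\succeq-\tfrac\mu2I,\qquad A_{\rm u}\Pi^{\rm u}A_{\rm u}^\top-\Pi^{\rm u}=K_1DI.$$

Let $Y_k=2P_k^{\rm u}1_{\{\operatorname{Tr}P_k^{\rm u}>D\}}$ and $Q_k=\Pi+(0\oplus Y_k)$. We have
$$P_k\preceq2P_k^{\rm c}\oplus2P_k^{\rm u},\qquad Y_k\preceq A_{\rm u}Y_{k-1}A_{\rm u}^\top+KDI,$$
with $K$ independent of $K_1$. For large $K_1$, therefore,
$$F(Q_{k-1})-Q_k\succeq\tfrac\mu2I\ \text{ for all }k\ge1,\qquad Q_k-P_k\succeq\tfrac12\Pi\ \text{ for regular }k.\tag{11}$$
Also $\Lambda:=F(\Pi)-\Pi\succeq\frac\mu2I$, and $Q_k=\Pi$ whenever $a_k=0$. Fix $\kappa=c/D\le1/2$ such that $\kappa\Pi\preceq\frac\mu2I$ and $2\kappa\Pi\preceq A\Pi A^\top$.

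*Step 2: A feasible schedule.* Choose $m\ge\ell$ with $F^m(0)\succeq\Pi+I$. Let $k_0$ be the first positive multiple of $m$ at which the age is zero. Then $k_0/m$ is geometric. Before $k_0$, set $\Pi_k=P_k$ at multiples of $m$ and $\Pi_k=F(\Pi_{k-1})$ otherwise. From $k_0$ on, set
$$\Pi_k=P_k+\theta_k\begin{cases}Q_k-P_k,&k\text{ regular},\\ \Pi,&\text{otherwise.}\end{cases}$$
Here $\theta_{k_0}=1$, and afterwards
$$\theta_k=\begin{cases}\kappa\theta_{k-1},&k-1\text{ or }k\text{ is irregular (a drop)},\\ \min\{1,(1+\kappa)\theta_{k-1}\},&\text{both are regular and }a_k=0,\\ \theta_{k-1},&\text{both are regular and }a_k>0.\end{cases}$$

The left inequality in (4) follows from (2) and (11). The right one holds up to $k_0$, with $\Lambda_{k_0}\succeq I$.

At a drop, either $k$ is irregular or $a_k=0$. In both cases,
$$\Pi_k-P_k\preceq\kappa\theta_{k-1}\Pi\preceq A(\Pi_{k-1}-P_{k-1})A^\top.$$
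Together with $P_k\preceq F(P_{k-1})$, this gives (4).

At any other time after $k_0$, the fact that $F$ is affine and (11) give
$$F(\Pi_{k-1})\succeq P_k+\theta_{k-1}(Q_k-P_k)+\kappa\theta_{k-1}\Pi\succeq\Pi_k.$$
The last step uses $Q_k-P_k\preceq\Pi$ when $a_k=0$.

Call $k>k_0$ *disturbed* if $\theta_{k-1}<1$ or $\theta_k<1$. We count these times up to any horizon. The number of drops is at most twice the number of irregular times. Since $\theta$ starts at one and never exceeds one, the number of increases by the full factor $1+\kappa$ is at most $\ln(1/\kappa)/\ln(1+\kappa)\le KD^2$ times the number of drops. Every time with $\theta_k<1$ is a drop or a full increase, or follows one by fewer than $N$ steps.

The expected long-run fraction $\varphi$ of disturbed times thus satisfies
$$\varphi\le KND^2e^{-c_0N}\ \text{ if }r\ge1,\qquad\varphi=0\ \text{ if }r=0.\tag{12}$$

*Step 3: The estimator and its error.* Apply Lemma 3 and publish $\hat x_k=z_k+\xi_k$. The private noises $\xi_k$ are i.i.d. with independent blocks. The block $\xi_k^{\rm c}$ is standard Gaussian, and $\xi_k^{\rm u}$ has density proportional to $(1+|\xi|/\sqrt D)^{-n-3}$. Thus $\mathbb E|\xi_k|^2\le KD$.

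From $k_0$ on, $\Pi_k\preceq P_k+Q_k$, so $\operatorname{Tr}\Pi_k\le KD+3\operatorname{Tr}P_k$. Before $k_0$, $\operatorname{Tr}\Pi_k$ is at most an $m$-dependent multiple of $\operatorname{Tr}P^*_{m\lfloor k/m\rfloor}$. These variables are uniformly integrable and $\mathbb P\{k<k_0\}\to0$, so the start-up does not affect the long-run error. Assumption 3 gives $\mathfrak P\le KD$.

*Step 4: Leakage.* Reveal $J=(k_0,s_{0:k_0-1})$ to the adversary. Its entropy is finite, so it suffices to bound $I(s;\hat x_{0:T}\mid J)$.

At an undisturbed time $k>k_0$, the matrices $\Lambda_k$ and $\Lambda$ have the same $\rm c$ block. They are equal if, in addition, $Y_{k-1}=Y_k=0$. Given $s$, couple $\nu_k$ with a zero-mean Gaussian $\bar\nu_k$ of covariance $\Lambda$, independently across $k>k_0$. We can do this so that $\delta_k=\nu_k-\bar\nu_k$ satisfies $\delta_k^{\rm c}=0$ at undisturbed times, and $\delta_k=0$ whenever $\Lambda_k=\Lambda$. For $k\le k_0$, put $\bar\nu_k=\nu_k$ and $\delta_k=0$. Since $\Lambda_k\preceq F(\Pi_{k-1})$,
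$$\mathbb E\{|\delta_k^{\rm c}|^2\mid s\}\le K(D+\operatorname{Tr}P^{\rm c}_{k-1}),\qquad\mathbb E\{|\delta_k^{\rm u}|^2\mid s\}\le K(D+\operatorname{Tr}P^{\rm u}_{k-1}).\tag{13}$$

Put $\rho_k=\sum_{j=k+1}^TA_{\rm u}^{k-j}\delta_j^{\rm u}$ for $k\ge k_0$, and $\rho_k=0$ otherwise. Define
$$\tilde\nu_k=\bar\nu_k+\big(A_{\rm c}\delta_{k-1}^{\rm c},\ 1_{\{k=k_0\}}\rho_{k_0}\big),\qquad\tilde\xi_k=\xi_k+\big(\delta_k^{\rm c},\ -\rho_k\big).$$
Substitution shows that
$$\hat x_k=\sum_{j=1}^kA^{k-j}\tilde\nu_j+\tilde\xi_k,\qquad k\le T.$$
The law of $(\bar\nu,\xi)$ given $s$ is a product law that depends only on $J$. By data processing, $I(s;\hat x_{0:T}\mid J)$ is at most the expected relative entropy of the law of $(\tilde\nu,\tilde\xi)$ given $s$ with respect to this product law.

Order the variables as follows: the $\tilde\nu_k$ with $k\ne k_0$ in increasing time, then $\tilde\nu_{k_0}$, then the $\tilde\xi_k$. Each is a reference variable plus a shift. The shift and all earlier variables are jointly independent of that reference variable. By the chain rule and convexity, we may therefore add the expected relative entropies of the individual shifts.

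A Gaussian variable shifted by $b$ costs at most $K|b|^2$, because all the covariances involved are at least $cI$. Shifting $\xi_k^{\rm u}$ by $b$ costs at most
$$(n+3)\ln(1+|b|/\sqrt D)\le K(|b|^2/D)^\alpha,$$
with $\alpha$ from Lemma 2(d). The function $t^{2\alpha}$ is subadditive, and $\sum_j\|A_{\rm u}^{-j}\|^{2\alpha}<\infty$. Hence
$$I(s;\hat x_{0:T}\mid J)\le K\,\mathbb E|\rho_{k_0}|^2+K\sum_{k\le T}\mathbb E\big\{|\delta_k^{\rm c}|^2+(|\delta_k^{\rm u}|^2/D)^\alpha\big\}.\tag{14}$$

The letters from $k_0$ on are independent of $J$, and $a_{k_0}=0$. By (2), Lemma 2(a), and Assumption 3, $\mathbb E\operatorname{Tr}P_{k_0+j}\le K$ for all $j\ge0$. With (13), this bounds the first term of (14) uniformly in $T$.

By Lemma 2(a) and (b), $\operatorname{Tr}P_k^{\rm c}$ has a bounded second moment. The Cauchy–Schwarz inequality and (13) then bound the long-run average of $\mathbb E|\delta_k^{\rm c}|^2$ by $KD\sqrt\varphi$.

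Finally, $\delta_k^{\rm u}\ne0$ requires that $k$ be disturbed or that $\operatorname{Tr}P^*_{k-1}>D/K$. By Jensen's inequality, (13), and Lemma 2(d), the average of the remaining term is at most
$$K\varphi+K\,\mathbb E\big\{(\operatorname{Tr}P_0^*/D)^\alpha1_{\{\operatorname{Tr}P_0^*>D/K\}}\big\}\le K\varphi+K\tau(D/K).$$
If $r\ge1$, then $D\le N^{2r-1}$, and (12) gives $D\sqrt\varphi\le Ke^{-c_0N/4}\le K\tau(D)$. If $r=0$, then $\varphi=0$. This proves (10). ∎

## Appendix D: Proof of Proposition 2

Since $\mathfrak P^*$ is nonincreasing, it suffices to show that the minimum in (1) is at most the limit and at least $\mathfrak P^*(0)$.

Suppose that the limit is finite. Take a sequence of estimators whose leakages tend to zero and whose errors tend to that limit. Replacing $\hat x_k$ by $\mathbb E\{x_k\mid\hat x_{0:k}\}$ preserves causality and increases neither error nor leakage. After this replacement, the error covariances satisfy $E_{k+1}\preceq F(E_k)$, because $A\hat x_k$ is a competing estimate of $x_{k+1}$.

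For each estimator, choose a limit point $\bar E$ of the time averages of $E_k$. It satisfies $\bar E\preceq F(\bar E)$ and $\operatorname{Tr}(\Omega\bar E)\le\mathfrak P$. Let $\Pi$ be a limit point of these matrices along the sequence of estimators. For fixed $\omega$ and $L$, Lemma 4 with $B=A$ applies to all but finitely many of the estimators, with a common $D$. Passing to the limit and then letting $L\to\infty$ gives $\Pi\succeq P(\omega)$. Thus $\Pi$ is feasible, and its cost is at most the limit.

Conversely, let $\Pi$ be feasible. The Riccati recursion started from $W$ produces matrices of the form $P(\omega)$, so it stays below $\Pi\preceq KW$. Choose $t_0\ge0$ with $X_0\preceq(1+t_0)W$. By (2) and induction, $P_k$ is at most $1+t_0(1-1/K)^k$ times that recursion. Hence, for each $\delta\in(0,1)$, we have $P_k\preceq(1+\delta)\Pi$ after a deterministic time.

Choose $m$ with $F^m(0)\succeq2\Pi$, and put $\Pi'=(1-\delta)\Pi+\delta F^m(0)$. Then
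$$(1+\delta)\Pi\preceq\Pi'\preceq F(\Pi').$$
Set $\Pi_k=F^k(X_0)$ until a sufficiently large deterministic time, and $\Pi_k=\Pi'$ afterwards. This schedule satisfies (4) and does not depend on $s$. By Lemma 3, the output is independent of $s$ and has error $\operatorname{Tr}(\Omega\Pi')$. Letting $\delta\downarrow0$ completes the proof. ∎

## Appendix E: Proofs of Corollaries 1 and 2

*Corollary 1.* In the first case, $P_k$ is uniformly bounded by Lemma 2(b). Estimate the stable block by zero. On the $({\rm c},{\rm u})$ block, choose $m$ so that $F^m(0)$ exceeds this bound. Apply Lemma 3 with $\Pi_k=F^k(P_0)$ for $k<m$ and $\Pi_k=F^m(0)$ for $k\ge m$. The schedule is deterministic, so the output is independent of $s$.

In the second case, the integer $r$ agrees with that of Appendix A, and only the $\rm c$ block of $P_0^*$ is unbounded. Then (3) gives $q(\epsilon)\asymp(\ln(1/\epsilon))^{2r-1}$.

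In the third case, Lemma 2(c) gives $\tau(ce^{cN})\ge e^{-KN}$, so $q(\epsilon)\ge c\epsilon^{-\gamma}$ for some $\gamma>0$. Assumption 3 gives $q(\epsilon)=o(1/\epsilon)$. Proposition 1 completes both of these cases. ∎

*Corollary 2.* Put $\Phi_i=C_i^\top V_i^{-1}C_i$. The information form $R_i(P)=A(P^{-1}+\Phi_i)^{-1}A^\top+W$, extended by continuity, shows that $R_i(P)\preceq R_1(P)$. Thus $P(\omega)\preceq\bar P\preceq F(\bar P)$ for every word. Since $R_1^j(0)\to\bar P$, every feasible matrix dominates $\bar P$, which is therefore optimal.

For the last claim, replace a measurement from sensor $i$ by $C_1\Phi_i^\dagger C_i^\top V_i^{-1}y_k$ plus fresh Gaussian noise of covariance $V_1-C_1\Phi_i^\dagger C_1^\top$. The inequality $\Phi_1\preceq\Phi_i$ makes this covariance positive semidefinite and gives $C_1\Phi_i^\dagger\Phi_i=C_1$. Given $x$ and $s$, the new measurements have the law of those of sensor 1. Their Kalman predictor has $\mathfrak I=0$ and error $\operatorname{Tr}(\Omega\bar P)$. The converse follows from $\mathfrak J\le\mathfrak I$. ∎
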